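# An elementary proof that the robust recoverable matroid base problem is fixed-parameter tractable in the number of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito, Kakimura, Kamiyama, Kobayashi and Okamoto solved the robust recoverable base problem with $s$ failure scenarios in $2^{O(s2^s)}\mathrm{poly}(|E|)$ time, for any matroid on a set $E$ given by an independence oracle. Their proof rests on integer programming in fixed dimension, a theorem of McDiarmid, and matroid intersection. We prove the same deterministic bound using only basic properties of the rank function. The algorithm builds a vector of at most $2^s$ counts one binary digit at a time, keeping a single candidate in each residue class.

*Keywords:* Robust recoverable optimization, Fixed-parameter tractability, Matroid, Scaling

## 1. Introduction

In robust recoverable optimization, a solution is chosen before the future is known and is repaired afterwards. Suppose, for example, that we must choose a spanning tree of a network, and that each of $s$ scenarios specifies a connected spanning subgraph whose links survive. Once the scenario is revealed, every failed link of the tree has to be replaced. We would therefore like a tree that loses at most $k$ links in every scenario.

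Ito, Kakimura, Kamiyama, Kobayashi and Okamoto [7] posed this question for matroids.

> **Robust Recoverable Matroid Base Problem**
>
> **Input:** A matroid $\mathbf{M}=(E,\mathcal{I})$ of rank $r$, given by an independence oracle, scenarios $E_1,\dots,E_s\subseteq E$, and an integer $k\ge 0$.
>
> **Output:** A base $B$ with $|B\cap E_i|\ge r-k$ for all $i$, or "no" if there is none.

They also assume that $k\ge1$ and that every $E_i$ has rank $r$. We will not need these assumptions.

Their main theorem [7, Theorem 10] says that the problem can be solved in $2^{O(s2^s)}\mathrm{poly}(|E|)$ time. Thus it is *fixed-parameter tractable* in $s$: the running time is a function of $s$ times a fixed polynomial. This paper gives a short, self-contained proof of that theorem, with the explicit bound $2^{(s+2)2^s}\mathrm{poly}(|E|)$. The proof has two steps.

1. As in [7], the problem is reduced to finding an integer vector with $m\le 2^s$ coordinates whose subset sums lie in prescribed intervals. One short induction justifies the reduction and also constructs the base (Section 3).
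2. Such a vector is found digit by digit. Of two candidates that are congruent modulo $m$, the lexicographically smaller one can always be dropped, so at most $m^m$ candidates are kept (Section 4).

The second step is the main simplification. It replaces the lattice algorithms for integer programming by a single loop, whose correctness comes from two inequalities (Lemma 3).

### Related work

Ito et al. [7] showed that the problem is NP-hard when $s$ is part of the input; we do not revisit that result. For tractability, they group the elements by the scenarios that contain them and introduce one integer variable per group. Gramm, Niedermeier and Rossmanith [6] had treated Closest String in a similar way. Ito et al. then derive the constraints from a theorem of McDiarmid [10], solve the resulting program with refinements [3,4] of Lenstra's algorithm [8], and recover a base by matroid intersection. Our system of inequalities is essentially theirs. Lemma 1 below is a form of Rado's theorem [11], proved by the usual argument with tight sets.

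Eisenbrand, Rohwedder and Węgrzycki [5] studied the more general problem of finding a base with a prescribed multidimensional weight. Their algorithm also applies here, once dummy elements are added to absorb the slack. It relies on a proximity theorem, the ellipsoid method and matroid intersection. In a recent preprint, Luo [9] solves integer programs with $m$ variables in $2^{O(m)}$ time, up to a polynomial factor, using polynomial interpolation, complex analysis and lattice reduction. Substituting this into [7] gives a faster algorithm than ours, with a far longer proof. Table 1 compares these routes.

**Table 1.** Proofs of fixed-parameter tractability in $s$.

| Proof | Dependence on $s$ | Main tools |
|---|---|---|
| [7] | $2^{O(s2^s)}$ | McDiarmid's theorem, general integer programming, matroid intersection |
| [5] | $2^{2^{O(s)}}$ | Proximity theorem, ellipsoid method, matroid intersection |
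| [7] with [9] | $2^{O(2^s)}$ | As in [7], with the algorithm of [9] |
| This paper | $2^{(s+2)2^s}$ | Submodularity of the rank, division with remainder |

The idea closest to our second step is due to Dadush, Eisenbrand and Rothvoss [2]. They guess the residues of an integer solution modulo a number proportional to the dimension, and exploit the fact that the segment between two congruent points contains further integer points. We borrow this idea. Their algorithm combines it with cutting planes and approximate integer programming, neither of which is needed here.

Working digit by digit is also standard; see [1] for a recent example. The states there record the values of the constraints, so their number is exponential in the number of constraints. This would be too many for our system, which has a constraint for every subset of the variables.

## 2. Preliminaries

A *matroid* $\mathbf{M}=(E,\mathcal{I})$ consists of a finite set $E$ and a non-empty family $\mathcal{I}$ of *independent* subsets of $E$. The family is closed under taking subsets, and an independent set can be enlarged by some element of any larger independent set. A *base* is a maximal independent set. The *rank* $\mathrm{rk}(X)$ is the largest size of an independent subset of $X$, and $X$ *spans* an element $e$ if $\mathrm{rk}(X\cup\{e\})=\mathrm{rk}(X)$.

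We use only the following textbook facts [12, Chapter 39].

- The rank is submodular: $\mathrm{rk}(X\cup Y)+\mathrm{rk}(X\cap Y)\le \mathrm{rk}(X)+\mathrm{rk}(Y)$.
- If $X$ spans $e$, then so does every superset of $X$. If $X$ spans every element of $Y$, then $\mathrm{rk}(X\cup Y)=\mathrm{rk}(X)$.
- If $\{e\}$ is independent, then the sets $I\subseteq E\setminus\{e\}$ with $I\cup\{e\}\in\mathcal{I}$ form a matroid $\mathbf{M}/e$, the *contraction* of $e$. The rank of $X$ in $\mathbf{M}/e$ is $\mathrm{rk}(X\cup\{e\})-1$.

With the oracle, the greedy algorithm computes ranks and extends independent sets to bases in polynomial time.

Let $[m]=\{1,\dots,m\}$. For $x\in\mathbb{Z}^m$ and $S\subseteq[m]$, write $x(S)=\sum_{j\in S}x_j$. Rounding and congruence of vectors are coordinatewise. The *lexicographic order* is denoted by $\preceq$. That is, $x\preceq y$ if $x=y$ or the first non-zero coordinate of $y-x$ is positive.

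## 3. Fixed-parameter tractability: warm-up

In this section, we pass from bases to vectors of counts. For sets $C_1,\dots,C_m$ and $S\subseteq[m]$, write $C_S=\bigcup_{j\in S}C_j$.

**Lemma 1** (cf. Rado [11]). *Let $C_1,\dots,C_m\subseteq E$ be pairwise disjoint, and let $t\in\mathbb{Z}^m$ be a non-negative vector with*

$$t(S)\le \mathrm{rk}(C_S)\qquad(\forall S\subseteq[m]). \tag{1}$$

*Then there is an independent set $I$ with $|I\cap C_j|=t_j$ for all $j$, and it can be found in $2^m\mathrm{poly}(m+|E|)$ time.*

**Proof.** We use induction on $t([m])$. If $t=0$, take $I=\emptyset$. Otherwise, fix $j$ with $t_j>0$.

Call $S$ *tight* if equality holds in (1). The empty set is tight. If $S$ and $T$ are tight, then so is $S\cup T$, because

$$\mathrm{rk}(C_{S\cup T})\le \mathrm{rk}(C_S)+\mathrm{rk}(C_T)-\mathrm{rk}(C_{S\cap T})\le t(S)+t(T)-t(S\cap T)=t(S\cup T).$$

Hence the union $U$ of all tight sets not containing $j$ is tight. Since $\mathrm{rk}(C_U\cup C_j)\ge t(U)+t_j>\mathrm{rk}(C_U)$, some $e\in C_j$ is not spanned by $C_U$. In particular, $\{e\}$ is independent.

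Contract $e$, remove it from $C_j$, and lower $t_j$ by one. The right-hand side of (1) drops by at most one, so (1) still holds if $j\in S$ or if $S$ was not tight. In the remaining case $S\subseteq U$, so $C_S$ does not span $e$ and its rank does not drop. The induction hypothesis now gives an independent set $I'$ of $\mathbf{M}/e$, and we take $I=I'\cup\{e\}$.

There are $t([m])\le |E|$ steps, and each needs at most $2^m+|E|$ rank computations. $\square$

Now consider an instance of the problem. We assume $k<r$, since otherwise every base is a solution. Put two elements in the same class if they belong to exactly the same scenarios, and let $C_1,\dots,C_m$ be the classes. Then $1\le m\le\min\{2^s,|E|\}$, and every scenario is a union of classes. For $S\subseteq[m]$, set

$$u_S=\mathrm{rk}(C_S),\qquad 
\ell_S=\begin{cases} r-k & \text{if } C_S\in\{E_1,\dots,E_s\},\\ 0&\text{otherwise.}\end{cases}$$

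We call $t\in\mathbb{Z}^m$ *feasible* if

$$\ell_S\le t(S)\le u_S\qquad(\forall S\subseteq[m]). \tag{2}$$

Taking $S$ to be a singleton shows that every feasible vector lies in $\{0,\dots,r\}^m$.

**Lemma 2.** *The instance has a solution if and only if there is a feasible vector. From a feasible vector, a solution can be computed in $2^m\mathrm{poly}(|E|)$ time.*

**Proof.** If $B$ is a solution, set $t_j=|B\cap C_j|$. Then $t(S)=|B\cap C_S|$ satisfies (2). Conversely, let $t$ be feasible, and extend the set $I$ of Lemma 1 to a base $B$. For a scenario $E_i=C_S$, we have $|B\cap E_i|\ge|I\cap C_S|=t(S)\ge r-k$. $\square$

Trying all $(r+1)^m$ vectors would give polynomial time for constant $s$. It remains to remove $r$ from the base of this exponential.

## 4. Fixed-parameter tractability: main result

We search for a feasible vector $t$ through its leading binary digits, that is, through the vectors $\lfloor t/q\rfloor$ for decreasing powers of two $q$. For a positive integer $q$, call $x\in\mathbb{Z}^m$ *$q$-feasible* if

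$$\ell_S-m(q-1)\le q\,x(S)\le u_S\qquad(\forall S\subseteq[m]). \tag{3}$$

The $1$-feasible vectors are exactly the feasible vectors. The next lemma shows that one candidate per residue class is enough.

**Lemma 3.** *Suppose that a feasible vector exists, and let $t$ be the lexicographically largest one. Let $q$ be a positive integer and $x=\lfloor t/q\rfloor$. Then $x$ is $q$-feasible, and every $q$-feasible vector $y$ with $y\equiv x\pmod m$ satisfies $y\preceq x$.*

**Proof.** Every coordinate of $t-qx$ lies between $0$ and $q-1$. Hence

$$t(S)-m(q-1)\le q\,x(S)\le t(S)\qquad(\forall S\subseteq[m]). \tag{4}$$

Together with (2), this shows that $x$ is $q$-feasible.

Let $y=x+mg$ be $q$-feasible, where $g\in\mathbb{Z}^m$, and fix $S\subseteq[m]$. We have $g(S)=\bigl(q\,y(S)-q\,x(S)\bigr)/(qm)$. Bound $q\,y(S)$ by (3) and $q\,x(S)$ by (4). Since $\ell_S-t(S)\le0\le u_S-t(S)$ and $m(q-1)<qm$, we get

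$$g(S)\le\frac{u_S-t(S)}{qm}+\frac{m(q-1)}{qm}<u_S-t(S)+1,$$

$$g(S)\ge\frac{\ell_S-t(S)}{qm}-\frac{m(q-1)}{qm}>\ell_S-t(S)-1.$$

The outer terms are integers, so $\ell_S\le t(S)+g(S)\le u_S$. Thus $t+g$ is feasible. The choice of $t$ forces $g\preceq0$, and therefore $y\preceq x$. $\square$

The algorithm is as follows. Let $Q$ be the smallest power of two greater than $r$.

> 1. Set $L_Q=\{0\}$, where $0$ is the zero vector of $\mathbb{Z}^m$.
> 2. For $q=Q/2,\,Q/4,\dots,1$, list the $q$-feasible vectors of the form $2x+d$ with $x\in L_{2q}$ and $d\in\{0,1\}^m$. From each residue class modulo $m$ that occurs in the list, put the lexicographically largest listed vector into $L_q$.
> 3. If $L_1$ is empty, answer "no." Otherwise, turn any vector of $L_1$ into a solution by Lemma 2.

**Theorem 4.** *For a matroid given by an independence oracle, the Robust Recoverable Matroid Base Problem with $s$ scenarios has a deterministic algorithm that runs in $2^{(s+2)2^s}\mathrm{poly}(|E|)$ time.*

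**Proof.** Every vector of $L_1$ is feasible, so any base that the algorithm returns is a solution.

Conversely, suppose that a solution exists. By Lemma 2 there is a feasible vector; let $t$ be the lexicographically largest one. We show by induction that $\lfloor t/q\rfloor\in L_q$ for $q=Q,Q/2,\dots,1$. For $q=Q$, this holds because $0\le t_j\le r<Q$. Assume that $\lfloor t/(2q)\rfloor\in L_{2q}$. We have

$$\lfloor t/q\rfloor=2\lfloor t/(2q)\rfloor+d\quad\text{for some } d\in\{0,1\}^m.$$

By Lemma 3, this vector is listed in Step 2 and is the largest listed vector of its residue class. Hence it is put into $L_q$. For $q=1$ we obtain $t\in L_1$, so the algorithm returns a solution.

We turn to the running time. The classes and the numbers $\ell_S,u_S$ are computed in $(s+2^m)\mathrm{poly}(|E|)$ time, and Step 3 takes $2^m\mathrm{poly}(|E|)$ time. There are $m^m$ residue classes, so $|L_q|\le m^m$. Each of the at most $1+\log_2 r$ rounds of Step 2 therefore tests at most $(2m)^m$ vectors against $2^m$ sets $S$, and sorts those that pass by their residues. All coordinates are below $Q\le2r$, and $m\le|E|$. The total time is thus $(4m)^m\mathrm{poly}(|E|)$ after the classes are known. Finally, $m\le2^s$ gives $(4m)^m\le2^{(s+2)2^s}$. $\square$

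## 5. Conclusion

The main theorem of [7] needs no general algorithm for integer programming. Its constraints have coefficients $0$ and $1$, so rounding down to multiples of $q$ changes each sum by less than $qm$. Passing from two congruent candidates to the step $g$ divides this error by $qm$, and integrality then removes it.

Through the algorithm of [9], the dependence on $s$ can be lowered to $2^{O(2^s)}$. Our argument does not reach that bound, because its modulus grows with the number of classes. It would be interesting to know whether the faster bound has an equally short proof.
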